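# Optimal Relative Loss Bounds for On-line Density Estimation with Known and Unknown Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

An on-line algorithm for density estimation picks a member of an exponential family before it sees each example. For several families, Azoury and Warmuth bounded its additional loss over the best off-line parameter by $O(\ln T)$. We determine how far such bounds can be improved when the examples come from a compact subset of the expectation space. The answer depends on the largest ratio between the variance of the examples and the variance of the model with the same mean. If this ratio has a nondegenerate maximum $c_*$, then in every dimension the minimax relative loss is $\frac{c_*}{2}(\ln T-\ln\ln T)$, plus an explicit constant, plus $o(1)$. Flatter maxima change the second term, and we find it for every one-dimensional family. Not knowing $T$ costs a further $(\lambda_*+o(1))\ln\ln\ln T$, where the eigenvalue $\lambda_*$ can be much smaller than the mixability constant of the loss. Learning rates that are fixed without knowing $T$ do not even attain the second term.

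## 1 Introduction

Suppose we estimate the mean of a Gamma density of unit shape from examples in an interval $[Z,X]$, where $0<Z<X$. In trial $t$ the on-line algorithm commits to a mean $\mu_t$, sees $x_t$, and pays the negative log-likelihood. Its *relative loss* is the total paid in $T$ trials minus what the best single mean would have paid. Azoury and Warmuth [AW99] predict with running averages and obtain the bound $\frac{X^2}{Z^2}O(\ln T)$. We show that the best bound any algorithm can guarantee is

$$\frac{c_*}{2}\ln\frac{T}{(1+c_*)\ln T}+o(1),\qquad c_*=\frac{(X-Z)^2}{4XZ}. \tag{1.1}$$

The algorithm that attains (1.1) is told the *horizon* $T$. A *horizon-free* algorithm must lose about $c_*\ln\ln\ln T$ more for infinitely many $T$, and this much suffices. Running averages lose about $\frac{c_*}{2}\ln\ln T$ more, at least.

We prove such statements for general exponential families in any dimension. Let $c(\mu)$ be the largest variance of a distribution of examples with mean $\mu$, measured in the Fisher metric at $\mu$. The height $c_*$ of the peak of this function gives the leading term. The shape of the peak gives the second term and the constant. The price of an unknown horizon is given by a different quantity, the largest variance in a *single direction* at the peak. For example, a ball and an inscribed regular simplex in $R^d$ have the same Gaussian minimax loss up to $o(1)$, but their prices differ by a factor of $d$.

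### Overview of previous work

If predictions may leave the family, then the minimax relative loss is given by Rissanen's formula $\frac d2\ln\frac{T}{2\pi}+\ln\int\sqrt{\det I(\theta)}\,d\theta+o(1)$, under regularity conditions [Ris96]. Our Theorem 3.5 is the counterpart for the protocol of [AW99], in which predictions stay in the family.

The closest earlier result is due to Takimoto and Warmuth [TW00]. They solved the Gaussian game on a ball of radius $X$ with known horizon and found the value $\frac{X^2}{2}(\ln T-\ln\ln T)+o(1)$. They also showed that averaging with a fixed offset gives $\frac{X^2}{2}\ln T-O(1)$. Koolen, Malek and Bartlett [KMB14] solved further games with quadratic loss, including the Brier game. These solutions rest on exactly quadratic value functions.

For other families, the variance ratio was identified as the leading coefficient for i.i.d. data by Grünwald and de Rooij [GR05] and by Grünwald and Kotłowski [GK10]. Individual sequences are studied in [KG11]. The role of this ratio in the leading term is therefore known. Our contribution is the terms that follow it.

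Unknown horizons have been studied for linear losses [LS14, HLPR20] and for predictions outside the family [BGH+13]. Kirichenko and Grünwald [KiG20] use the law of the iterated logarithm for lower bounds in estimation without a fixed sample size.

We borrow several tools. The dual view of the game, with an adversary that follows a shrunken mean, is from [AABR09]. Lemma 2.2 is Vovk's aggregating algorithm [Vov90] with the curvature constant of [HKW98, ERW12]. Mixing over scales goes back to Robbins [Rob70].

### Outline

Section 2 defines the variance ratio and proves two general lemmas. Section 3 treats a known horizon and works out particular families. Section 4 finds the price of an unknown horizon. Section 5 gives the lower bound for variable learning rates, and Section 6 lists what remains open.

## 2 Exponential Families and the Variance Ratio

Let $P_G(x|\theta)=\exp(\theta\cdot x-G(\theta))P_0(x)$ be a regular, minimal exponential family on $R^d$. Its expectation space $\mathbf M$ is open and convex, and the dual $F$ of $G$ is analytic on $\mathbf M$ [BN78]. We write $f=\nabla F$. The Hessian $H(\mu)$ of $F$ is the inverse of the variance function $V(\mu)$. The divergence is
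$$\Delta_F(\mu,\nu)=F(\mu)-F(\nu)-f(\nu)\cdot(\mu-\nu).$$

The examples lie in a compact set $\mathcal X\subset\mathbf M$ with at least two points. Its convex hull is $\mathcal C$. The letter $P$ denotes a distribution on $\mathcal X$, and $m_P$ is its mean.

The positive constants $C$ (large) and $a$ (small) may change from line to line. They depend on the family, on $\mathcal X$ and on fixed auxiliary choices. They never depend on $t$, $T$, $n$ or the examples. On $\mathcal C$ we have $a|\mu-\nu|^2\le\Delta_F(\mu,\nu)\le C|\mu-\nu|^2$.

### 2.1 Gains and Relative Loss

Up to a term that depends only on $x$, the log-likelihood of the expectation parameter $\mu$ is the *gain*
$$\Gamma(\mu,x)=F(\mu)+f(\mu)\cdot(x-\mu).$$
Let $\bar x_T$ be the average of the first $T$ examples. The relative loss is
$$R_T=TF(\bar x_T)-\sum_{t=1}^T\Gamma(\mu_t,x_t).$$
Giving the off-line algorithm a fixed prior, as in [AW99], changes this by $O(1)$. We write $R_T(A)$ for the worst case of algorithm $A$ over $\mathcal X^T$, and $R_T^*=\inf_A R_T(A)$.

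We use three identities. First,
$$E_P\Gamma(\nu,x)=F(m_P)-\Delta_F(m_P,\nu). \tag{2.1}$$
Second, let $N\ge1$, $\nu\in\mathcal C$ and $\nu^+=(N\nu+x)/(N+1)$. As in Lemma 3.1 of [AW99],
$$\begin{aligned}(N+1)F(\nu^+)-NF(\nu)&=\Gamma(\nu,x)+(N+1)\Delta_F(\nu^+,\nu)\\&=\Gamma(\nu,x)+\frac{(x-\nu)'H(\nu)(x-\nu)}{2N}+O(N^{-2}).\end{aligned} \tag{2.2}$$
Third, if $\nu=(n\mu_0+t\bar x)/(n+t)$, then
$$tF(\bar x)+nF(\mu_0)-(n+t)F(\nu)=t\Delta_F(\bar x,\nu)+n\Delta_F(\mu_0,\nu)\le n\Delta_F(\mu_0,\bar x). \tag{2.3}$$
The inequality follows by bounding $F(\nu)$ from below with the tangent at $\bar x$.

### 2.2 The Variance Ratio

For $\mu\in\mathcal C$ define
$$c(\mu)=\max_{m_P=\mu}\operatorname{tr}\big(H(\mu)\operatorname{Cov}P\big),\qquad \lambda(\mu)=\max_{m_P=\mu}\lambda_{\max}\big(H(\mu)\operatorname{Cov}P\big).$$
By compactness both functions are upper semicontinuous. By Carathéodory's theorem the maxima are attained by distributions of finite support, and our adversaries use only such distributions. Put $c_*=\max c$ and $\Lambda=\max\lambda$. Then $0<\Lambda\le c_*$.

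We say that $c$ has *order* $p$ if it has finitely many maximizers $\mu^1,\dots,\mu^r$, and there are exponents $p_i\ge2$ with $\max_i p_i=p$ such that
$$a|\mu-\mu^i|^{p_i}\le c_*-c(\mu)\le C|\mu-\mu^i|^{p_i}\quad\text{for }\mu\in\mathcal C\text{ near }\mu^i.$$
In that case we put $\lambda_*=\max\{\lambda(\mu^i):p_i=p\}$.

Affine changes of coordinates leave $R_T$, $c$ and $\lambda$ unchanged. So does adding an affine function to $F$. We may therefore move a maximizer to the origin and arrange that $F(0)=0$, $f(0)=0$ and $H(0)=I$. We call $c$ *nondegenerate* if the maximizer is unique and interior to $\mathcal C$, and in these coordinates
$$c(\mu)=c_*-\mu'Q\mu+O(|\mu|^3)\quad\text{with }Q\text{ positive definite}. \tag{2.4}$$
For symmetric matrices $M$ we then define
$$\sigma(M)=\max_{m_P=0}\operatorname{tr}(M\operatorname{Cov}P).$$
This function is Lipschitz and positively homogeneous, and $\sigma(I)=c_*$.

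### 2.3 Duality Between Predictions and Distributions

All our algorithms come from the following lemma. It turns an inequality in expectation into a prediction.

**Lemma 2.1** *Let $\xi$ be continuous on $\mathcal X$, with $E_P\xi\le F(m_P)$ for all $P$. Then some $\mu\in\mathcal C$ satisfies $\Gamma(\mu,x)\ge\xi(x)$ for all $x\in\mathcal X$.*

**Proof:** Let $P$ maximize $E_P\xi-F(m_P)$, and put $\mu=m_P$. The derivative toward the point mass at $x$ is not positive. Hence $\xi(x)\le E_P\xi+f(\mu)\cdot(x-\mu)\le\Gamma(\mu,x)$. □

Taking $\xi=\Gamma(\nu,\cdot)$ shows that predictions outside $\mathcal C$ are never needed.

**Lemma 2.2** *For all $P$ and all $\nu\in\mathbf M$,*
$$E_P\exp\frac{\Gamma(\nu,x)-\Gamma(m_P,x)}{\Lambda}\le1. \tag{2.5}$$
*Let $A_k$ be countably many algorithms, with weights $w_k>0$ of sum at most one. Then there is an algorithm whose relative loss, on every sequence and for every $k$, exceeds that of $A_k$ by at most $\Lambda\ln(1/w_k)$.*

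**Proof:** Let $Y$ be the exponent in (2.5), and let $P^1$ have density proportional to $e^Y$ with respect to $P$. Put $P^s=(1-s)P+sP^1$, with mean $m_s$. By (2.1),
$$\ln E_Pe^Y=E_{P^1}Y-\mathrm{KL}(P^1\|P)\le\Delta_F(m_1,m_0)/\Lambda-\mathrm{KL}(P^1\|P).$$
Both $\Delta_F(m_s,m_0)$ and $\mathrm{KL}(P^s\|P)$ vanish at $s=0$, together with their first derivatives. Their second derivatives are $z'H(m_s)z$ and $E_{P^s}v^2$, where
$$v=\frac{d(P^1-P)}{dP^s},\qquad z=m_1-m_0=E_{P^s}[v\,(x-m_s)].$$
By Cauchy–Schwarz, $z'H(m_s)z\le\lambda(m_s)E_{P^s}v^2$. This proves (2.5).

Now let $A_k$ predict $\mu^{(k)}\in\mathcal C$. Let $q_k$ be probabilities proportional to $w_k\exp(\text{past gain of }A_k/\Lambda)$. By (2.5) and Jensen's inequality, Lemma 2.1 applies to
$$\xi(x)=\Lambda\ln\sum_kq_ke^{\Gamma(\mu^{(k)},x)/\Lambda}.$$
These lower bounds on the gain telescope over the trials and give the claim. □

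## 3 Density Estimation with a Known Horizon

We begin with a potential. A *state* $(n,\mu_0)$ stands for $n\ge1$ real or hypothetical examples with average $\mu_0\in\mathcal C$. The number $n$ need not be an integer. Let $\psi$ be twice continuously differentiable near $\mathcal C$, with $\psi\ge c$ on $\mathcal C$. After $t$ further examples put
$$\nu_t=\frac{n\mu_0+x_1+\dots+x_t}{n+t},\qquad \Phi_t=(n+t)F(\nu_t)-nF(\mu_0)-\tfrac12\psi(\nu_t)\ln\Big(1+\frac tn\Big).$$

**Lemma 3.1** *Let $\ell=(1+\ln(1+t/n))/(n+t)$. As a function of the next example, $\Phi_{t+1}-\Phi_t=\Gamma(\nu_t,x)+\rho(x)$. For all $P$,*
$$|\rho|\le C\ell,\qquad E_P\rho\le C\ell|m_P-\nu_t|+C\ell^2,\qquad E_P(\Phi_{t+1}-\Phi_t)\le F(m_P)+C\ell^2. \tag{3.1}$$
*Some algorithm has total gain at least $\Phi_t-C/n$ after $t$ trials, for all $t$.*

**Proof:** Write $N=n+t$, $\nu=\nu_t$, $m=m_P$ and $y=x-\nu$. By (2.2) and Taylor's formula for $\psi$,
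$$\rho(x)=\frac{y'H(\nu)y-\psi(\nu)-\ln(N/n)\,\nabla\psi(\nu)\cdot y}{2N}+O(\ell^2).$$
Also,
$$E_P\,y'H(\nu)y\le c(m)+C|m-\nu|\le\psi(\nu)+C|m-\nu|.$$
This gives the first two bounds. The third follows from (2.1), because $-a|m-\nu|^2+C\ell|m-\nu|\le C\ell^2$.

Now apply Lemma 2.1 to $\Phi_{t+1}-\Phi_t-C\ell^2$ in each trial. The sum of $\ell^2$ over all $t\ge0$ is at most $6/n$. □

If this algorithm is used from the first trial, then (2.3) gives
$$R_T\le n\Delta_F(\mu_0,\bar x_T)+\tfrac12\psi(\bar x_T)\ln\Big(1+\frac Tn\Big)+C. \tag{3.2}$$
Here we replaced $\nu_T$ by $\bar x_T$, which costs at most $C\frac{n}{n+T}\ln(1+\frac Tn)\le C$.

The algorithm can also take over after $n$ real examples. With the state $(n,\bar x_n)$ and $\psi\equiv c_*$ it guarantees
$$R_T\le R_n+\frac{c_*}{2}\ln\frac Tn+C\qquad\text{for all }T\ge n. \tag{3.3}$$

An adversary can nearly match (3.3) if $\bar x_n$ is close to a maximizer.

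**Lemma 3.2** *Suppose that a maximizer $\mu^*$ and an exponent $p\ge2$ satisfy*
$$c(\mu)\ge c_*-C|\mu-\mu^*|^p\quad\text{on }\mathcal C. \tag{3.4}$$
*For every algorithm and all $T\ge n$, every sequence $x_1,\dots,x_n$ has a continuation with*
$$R_T\ge R_n+\frac{c_*}{2}\ln\frac Tn-C\big(|\bar x_n-\mu^*|^p+n^{-p/2}\big)\ln T-C.$$

**Proof:** For $t\ge n$, draw $x_{t+1}$ from a distribution with mean $\bar x_t$ that attains $c(\bar x_t)$. By (2.1) and (2.2), the conditional expectation of $R_{t+1}-R_t$ is at least $c(\bar x_t)/(2t)-C/t^2$.

The averages $\bar x_t$ form a martingale with increments at most $C/t$. Azuma's inequality gives $E|\bar x_t-\bar x_n|^p\le Cn^{-p/2}$. Insert (3.4) and sum over $t$. Some continuation is at least as bad as the expectation. □

**Theorem 3.3** *For every family and every $\mathcal X$,*
$$\frac{c_*}{2}(\ln T-\ln\ln T)-O(1)\le R_T^*\le\frac{c_*}{2}\ln T+O(1).$$
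*If $c$ has order $p$, then*
$$R_T^*=\frac{c_*}{2}\ln T-\frac{c_*}{p}\ln\ln T+O(1).$$

**Proof:** *Upper bounds.* The general bound is (3.2) with $n=1$ and $\psi\equiv c_*$.

If $c$ has order $p$, take $\psi(\mu)=c_*-a\prod_i|\mu-\mu^i|^{p_i}$. By upper semicontinuity, $c$ is bounded away from $c_*$ outside any neighborhood of its maximizers. Hence $\psi\ge c$ for small $a$.

Suppose that $\mu^i$ is a maximizer nearest to $\bar x_T$, and put $y=|\bar x_T-\mu^i|(\ln T)^{1/p_i}$. Use the state $(n,\mu^i)$, where $n$ is the largest power of two not exceeding $\beta(\ln T)^{2/p_i}$. For large $T$, (3.2) gives
$$R_T\le C\beta y^2-ay^{p_i}+\frac{c_*}{2}\ln\frac Tn+C.$$
Since $y^2\le1+y^{p_i}$, a small constant $\beta$ yields
$$R_T\le\frac{c_*}{2}\ln T-\frac{c_*}{p_i}\ln\ln T+C. \tag{3.5}$$
Lemma 2.2 combines these $r$ algorithms at constant cost.

*Lower bounds.* Assume (3.4). Draw the first $n=\lceil(\ln T)^{2/p}\rceil$ examples i.i.d. with mean $\mu^*$. Then $ER_n\ge0$ by (2.1) and Jensen's inequality, and $E|\bar x_n-\mu^*|^p\le Cn^{-p/2}$. Averaging Lemma 3.2 over these examples gives
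$$R_T^*\ge\frac{c_*}{2}\ln T-\frac{c_*}{p}\ln\ln T-C.$$
Since $c\ge0$, it is enough to check (3.4) near $\mu^*$. So (3.4) holds when $c$ has order $p$.

In general, let $P^*$ attain $c_*$, with mean $\mu^*$ and finite support $\mathcal X_0$. Restrict the examples to $\mathcal X_0$, which does not change $c_*$. On the affine hull of $\mathcal X_0$, choose an affine map $\mu\mapsto q(\mu)$ to weights on $\mathcal X_0$ with sum one and mean $\mu$, such that $q(\mu^*)=P^*$. Near $\mu^*$ these weights are positive. Thus the smooth function $\operatorname{tr}(H(\mu)\operatorname{Cov}q(\mu))$ has a local maximum $c_*$ at $\mu^*$, and it bounds the restricted ratio from below. This gives (3.4) for $\mathcal X_0$ with $p=2$. □

To find the constant term we need a finer potential, which shrinks different directions by different amounts. It is a local matrix version of the recursion in [TW00]. Assume that $c$ is nondegenerate, use the coordinates of (2.4), and let $T$ be large. Put
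$$\tau=\ln T,\qquad n=\tau^{0.9},\qquad\delta=\tau^{-0.4},\qquad\nu_t=\frac{x_1+\dots+x_t}{n+t}.$$
Let $T_1$ be either $T$ or $\lfloor T\exp(-\tau^{0.95})\rfloor$, and let $N_1=n+T_1$. For $n\le N\le N_1$ define
$$B_N=Q\ln\frac{N_1}{N},\qquad K_N=B_N(NI+B_N)^{-1},$$
$$W_N(\nu)=NF(\nu)-\frac N2\nu'K_N\nu+\frac12\int_N^{N_1}\sigma(I-K_s)\frac{ds}{s}.$$
The eigenvalues of $K_N$ lie in $[0,1]$, and $W_{N_1}(\nu)=N_1F(\nu)$.

**Lemma 3.4** *There are numbers $e_N$, for $N=n,n+1,\dots,N_1-1$, with sum $o(1)$ and the following property. If $|\nu|\le\delta$, then for all $P$,*
$$E_PW_{N+1}(\nu^+)-W_N(\nu)-F(m_P)\le Ce_N.$$
*For some $P$ with mean $(I-K_N)\nu$, the left side is at least $-Ce_N$.*

**Proof:** Put $K=K_N$, $u=\min(1,\tau/N)$ and
$$e_N=\delta^3u^2+\frac{\delta^3+\min(\delta,u)}{N}+\frac1{N^2}.$$
These numbers sum to $O(\delta^3\tau+\delta\ln\tau+1/n)=o(1)$.

We have $\|K\|\le Cu$ and $u\ge1/N$. In an eigenbasis of $Q$ one computes
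$$\frac{d}{dN}(NK_N)=K_N^2-\frac{(I-K_N)^2Q}{N}.$$
It follows that $K_{N+1}=K+O(u/N)$ and
$$(N+1)K_{N+1}-NK=K^2-Q/N+O(u/N).$$
Write $m=m_P$, $y=x-\nu$ and $z=m-\nu$. By (2.1) and (2.2), the left side in the lemma equals
$$-\Delta_F(m,\nu)-z'K\nu-\tfrac12|K\nu|^2+\frac{E_P\,y'(H(\nu)-K)y+\nu'Q\nu-\sigma(I-K)}{2N}+O(e_N). \tag{3.6}$$

We first maximize over the distributions with a given mean $m$. The numerator becomes
$$c_K(m)+m'Qm-c_K(0)+O(|z|),\qquad\text{where } c_K(m)=\max_{m_P=m}\operatorname{tr}\big((H(m)-K)\operatorname{Cov}P\big).$$
We estimate $c_K(m)+m'Qm-c_K(0)$ in two ways.

- It is $O(|m|)$. Since $0$ is interior to $\mathcal C$, a small mean $m$ can be changed to $0$, and conversely, by mixing in another distribution with weight $O(|m|)$.
- It is $O(u+|m|^3)$. This follows from (2.4), because $c_K=c+O(u)$.

Since $|m|\le\delta+|z|$, the maximal numerator is $O(|z|+\delta^3+\min(\delta,u))$. So the maximum of (3.6) at mean $m$ is
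$$-\Delta_F(m,\nu)-z'K\nu-\tfrac12|K\nu|^2+O(|z|/N+e_N).$$

Let $C_1$ be a large constant. If $|z|>C_1(\delta u+1/N)$, this expression is at most $Ce_N$, because $\Delta_F(m,\nu)\ge a|z|^2$. Otherwise $\Delta_F(m,\nu)=\frac12|z|^2+O(\delta|z|^2)$, and the expression equals
$$-\tfrac12|z+K\nu|^2+O(e_N).$$
This proves the first claim. The choice $z=-K\nu$ proves the second. □

**Theorem 3.5** *If $c$ is nondegenerate, then*
$$R_T^*=\frac{c_*}{2}(\ln T-\ln\ln T)+J+o(1),\qquad J=\frac12\int_0^\infty\Big(\sigma\big((sI+Q)^{-1}\big)-\frac{c_*}{s+1}\Big)ds.$$

**Proof:** *The initial potential.* Rescaling the variable of integration by $\tau$ gives
$$W_n(0)=\frac12\int_{n/\tau}^{N_1/\tau}\sigma\big((sI+b(s)Q)^{-1}\big)ds,\qquad b(s)=\frac1\tau\ln\frac{N_1}{\tau s}\in[0,1].$$
Here $b(s)\to1$ for each $s$, and $b(s)\ge\frac12$ for $s\le1$. The integrand therefore differs from $c_*/(s+1)$ by at most $C/(1+s)^2$. By dominated convergence,
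$$W_n(0)=\frac{c_*}{2}\ln\frac{N_1}{\tau}+J+o(1). \tag{3.7}$$

*Lower bound.* Take $T_1=T$. Let $\zeta$ be the first $t$ with $|\nu_t|>\delta$, or $T$ if there is none. Until time $\zeta$, draw the examples from the distributions given by Lemma 3.4. Afterwards draw $x_{t+1}$ with mean $\nu_t$.

Put $Y_t=(n+t)F(\nu_t)-\sum_{s\le t}\Gamma(\mu_s,x_s)$. By (2.3), $R_T\ge Y_T$. By (2.1) and (2.2), $Y_t$ is a submartingale after time $\zeta$. Also $W_N(\nu)\le NF(\nu)+C\tau$ for all $N$, and $W_N(\nu)=NF(\nu)$ at the last trial. So Lemma 3.4 and (2.1) give
$$ER_T\ge EY_\zeta\ge W_n(0)-o(1)-C\tau\Pr(\zeta<T).$$

Before time $\zeta$, the conditional mean of $\nu^+$ is $(I-K_N/(N+1))\nu$, and the deviation from it is at most $C/N$. For each coordinate $v$ of $\nu$ in an eigenbasis of $Q$, Hoeffding's lemma gives
$$E\cosh(hv^+)\le\cosh(hv)\,e^{Ch^2/N^2}\qquad(h>0).$$
Apply the maximal inequality for nonnegative supermartingales, with $h$ a small multiple of $n\delta$. We get
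$$\Pr(\zeta<T)\le2d\,e^{-an\delta^2}=2d\,e^{-a\tau^{0.1}}.$$
The lower bound now follows from (3.7).

*Upper bound.* Take $T_1=\lfloor T\exp(-\tau^{0.95})\rfloor$ and $\psi(\mu)=c_*-a|\mu|^2\ge c(\mu)$. To *close* at a time $t\le T_1$ means to switch to the algorithm of Lemma 3.1 with the state $(n+t,\nu_t)$. Closing guarantees
$$TF(\bar x_T)-\sum_{s>t}\Gamma(\mu_s,x_s)\le(n+t)F(\nu_t)+\frac{c_*}{2}\ln\frac{n+T}{n+t}+o(1). \tag{3.8}$$
Indeed, $TF(\bar x_T)-(n+T)F(\nu_T)\le Cn|\nu_T|^2$ by (2.3). The quadratic part of $\psi$ absorbs this term, because $\ln\frac{n+T}{n+t}\ge\frac12\tau^{0.95}$.

We use two algorithms. The first applies Lemma 2.1 to $W_{N+1}(\nu^+)-W_N(\nu)-Ce_N$ as long as $|\nu_t|\le\delta$, predicts $0$ otherwise, and closes at $T_1$. Suppose that $|\nu_t|\le\delta$ for all $t<T_1$. Then (3.7) and (3.8) bound its relative loss by
$$W_n(0)+\frac{c_*}{2}\ln\frac{n+T}{N_1}+o(1)=\frac{c_*}{2}\ln\frac T\tau+J+o(1).$$

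The second algorithm starts with a rule that guarantees $R_t\le\frac{c_*}{2}\ln(1+t)+C$. It closes at the first $t<T_1$ with $|\nu_t|>\delta$. At such a time (2.3) gives
$$(n+t)F(\nu_t)\le tF(\bar x_t)-an\delta^2.$$
By (3.8), its relative loss is then at most $\frac{c_*}{2}\ln T-a\tau^{0.1}+C$.

Combine the two by Lemma 2.2, with weights $1-1/\tau$ and $1/\tau$. This adds $o(1)$ to the first bound and $\Lambda\ln\tau$ to the second. For large $T$ the second bound is still the smaller one. □

If $Q=qI$, then $J=-\frac{c_*}{2}\ln q$. If $\mathcal X$ is the vertex set of a simplex, then only one distribution has mean zero. With $\Sigma$ its covariance, $J=-\frac12\operatorname{tr}(\Sigma\ln Q)$.

### 3.1 Density Estimation with a Gamma

In one dimension with $\mathcal C=[Z,X]$, the largest variance is attained on the endpoints. Hence
$$c(\mu)=\lambda(\mu)=\frac{(\mu-Z)(X-\mu)}{V(\mu)}. \tag{3.9}$$
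Suppose that $V(\mu)=v_0+v_1\mu+v_2\mu^2$. The quadratic $c_*V(\mu)-(\mu-Z)(X-\mu)$ has a double root at a maximizer $\mu^*$ and is positive at $Z$. It therefore equals $(1+c_*v_2)(\mu-\mu^*)^2$ with a positive coefficient. So $c$ is nondegenerate with $Q=1+c_*v_2$, and
$$R_T^*=\frac{c_*}{2}\ln\frac{T}{(1+c_*v_2)\ln T}+o(1).$$
For the Gamma, $V(\mu)=\mu^2$ and $\mu^*=2XZ/(X+Z)$, which gives (1.1). For the Poisson, $v_2=0$ and $c_*=(\sqrt X-\sqrt Z)^2$.

### 3.2 Density Estimation with a Gaussian

Let $\mathcal X$ lie on the sphere of radius $X$ about the origin, with the origin interior to $\mathcal C$. Then $c(\mu)=X^2-|\mu|^2$, so $Q=I$ and $J=0$. For the whole sphere this agrees with [TW00]. The vertices of a regular simplex give the Brier game of [KMB14].

### 3.3 The General One-Dimensional Case

The function (3.9) is analytic, positive inside the interval, and zero at its endpoints. So it always has some even order $p$, and the second part of Theorem 3.3 always applies.

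Orders above two occur. Take $G(\theta)=\theta^2/2+\ln\cosh\theta$ and $\mathcal X=[-\sqrt8,\sqrt8]$. Then $\mu=\theta+\tanh\theta$, $V=2-\tanh^2\theta$, and
$$4V-(8-\mu^2)=(\theta-\tanh\theta)(\theta+3\tanh\theta).$$
This is positive except for a zero of order four at $\theta=0$. Hence $c_*=4$, $p=4$, and $R_T^*=2\ln T-\ln\ln T+O(1)$.

## 4 Density Estimation with an Unknown Horizon

The algorithms behind (3.5) use $T$ only to choose $n=2^k$, where $k=O(\ln\ln T)$. We mix over $k\ge0$ with probabilities $w_k$ proportional to $1/((k+2)\ln^2(k+2))$. For $k=O(\ln\ln T)$,
$$\ln(1/w_k)\le(1+o(1))\ln\ln\ln T. \tag{4.1}$$

Lemma 2.2 multiplies this by $\Lambda$, which is too much in general. The next lemma mixes at a rate at which the loss need not be mixable. Near $\mu_0$ only the local curvature matters, and far from $\mu_0$ the algorithms that carry weight nearly agree.

**Lemma 4.1** *Fix $\psi$ and $\mu_0$ as in Lemma 3.1, and let $\kappa>\lambda(\mu_0)$. One horizon-free algorithm satisfies (3.2) for all $n=2^k$ at once, with $\kappa\ln(1/w_k)$ added to the right side.*

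**Proof:** Let $\Phi_t^k$ and $\nu^k$ be the potential and the current average for $n=2^k$. Put
$$U_t=\kappa\ln\sum_kw_ke^{\Phi_t^k/\kappa},\qquad \ell_t=\frac{1+\ln(1+t)}{1+t}.$$
The bounds (3.1) hold for every $k$ with $\ell_t$ in place of $\ell$. Write $\xi_k=\Phi_{t+1}^k-\Phi_t^k$, and let $q_k$ be probabilities proportional to $w_ke^{\Phi_t^k/\kappa}$. The increment of $U_t$ is
$$\xi=\kappa\ln\sum_kq_ke^{\xi_k/\kappa}.$$
We claim that for every $P$, with mean $m$,
$$E_P\xi\le F(m)+C\ell_t^2. \tag{4.2}$$
Since $\sum_t\ell_t^2<\infty$, Lemma 2.1 then gives total gain at least $U_T-C\ge\Phi_T^k-\kappa\ln(1/w_k)-C$. This proves the lemma. The $\xi_k$ are uniformly bounded, so it suffices to prove (4.2) for large $t$.

Fix $\kappa'$ with $\lambda(\mu_0)<\kappa'<\kappa$. We have $\operatorname{Var}_P(v\cdot x)\le\lambda(m)\,v'H(m)^{-1}v$ for all $v$, and $\lambda$ is upper semicontinuous. Hence, for small $\varepsilon$ and all $m,\nu\in\mathcal C$ within $\varepsilon$ of $\mu_0$,
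$$\operatorname{Var}_P\big((f(\nu)-f(m))\cdot x\big)\le2\kappa'\Delta_F(m,\nu). \tag{4.3}$$
We choose $\varepsilon$ first, and then a much smaller $\varepsilon_1$. Note that $|\nu^k-\mu_0|\le|\bar x_t-\mu_0|$ for all $k$.

*Case 1: $|\bar x_t-\mu_0|\le\varepsilon_1$ and $|m-\mu_0|\le\varepsilon$.* Fix $k$, and put $Y=\xi_k-\Gamma(m,\cdot)$ and $\Delta=\Delta_F(m,\nu^k)$. By (2.1), (3.1) and (4.3),
$$E_PY\le-\Delta+C\ell_t\sqrt\Delta+C\ell_t^2,\qquad\sqrt{\operatorname{Var}_PY}\le\sqrt{2\kappa'\Delta}+C\ell_t.$$
Also $|Y-E_PY|\le b$, where $b=C(\varepsilon+\ell_t)$. Using $e^y\le1+y+e^{|y|}y^2/2$ we get
$$\kappa\ln E_Pe^{Y/\kappa}\le-\Big(1-e^{b/\kappa}\frac{\kappa'}{\kappa}\Big)\Delta+C\ell_t\sqrt\Delta+C\ell_t^2.$$
For small $\varepsilon$ and large $t$, the factor in parentheses exceeds a positive constant. The right side is then at most $C\ell_t^2$. Averaging over $k$ and applying Jensen's inequality gives (4.2).

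*Case 2: $|\bar x_t-\mu_0|\le\varepsilon_1$ and $|m-\mu_0|>\varepsilon$.* Every $\xi_k$ is at most $\Gamma(\mu_0,\cdot)+C(\varepsilon_1+\ell_t)$. By (2.1),
$$E_P\xi\le F(m)-a\varepsilon^2+C(\varepsilon_1+\ell_t).$$
This is at most $F(m)$ for small $\varepsilon_1$ and large $t$.

*Case 3: $|\bar x_t-\mu_0|>\varepsilon_1$.* Put $h_k=\min(2^k,t)$. The middle expression in (2.3) is at least $a\varepsilon_1^2h_k$ for $n=2^k$, and at most $C$ for $n=1$. Moreover,
$$|\nu^k-\nu^0|\le Ch_k/t,\qquad0\le\ln(1+t)-\ln(1+t/2^k)\le\ln(2h_k).$$
Therefore
$$\Phi_t^k-\Phi_t^0\le-a\varepsilon_1^2h_k+C\ln(2h_k)+Ch_k\ell_t+C.$$
For large $t$ this gives $q_k\le Cw_ke^{-ah_k}$.

The differences $\xi_k-\xi_0$ are uniformly bounded, and $|\xi_k-\xi_0|\le Ch_k\ell_t$. Expanding the exponential gives
$$\xi\le\sum_kq_k\xi_k+C\sum_kq_k(\xi_k-\xi_0)^2\le\sum_kq_k\xi_k+C\ell_t^2.$$
Now (4.2) follows from (3.1). □

The matching adversary waits for an unusually large fluctuation. Only then does it choose the horizon.

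**Lemma 4.2** *Assume (3.4). For every horizon-free algorithm $A$ and every $\varepsilon>0$, infinitely many $T$ satisfy*
$$R_T(A)\ge\frac{c_*}{2}\ln T-\frac{c_*}{p}\ln\ln T+(\lambda(\mu^*)-\varepsilon)\ln\ln\ln T.$$

**Proof:** Draw an infinite i.i.d. sequence from a distribution with mean $\mu^*$ that attains $\lambda(\mu^*)$. We have
$$R_n=n\Delta_F(\bar x_n,\mu^*)-S_n,\qquad S_n=\sum_{t\le n}\big(\Gamma(\mu_t,x_t)-\Gamma(\mu^*,x_t)\big).$$
By (2.5), $e^{S_n/\Lambda}$ is a nonnegative supermartingale. So $\sup_nS_n<\infty$ almost surely.

The law of the iterated logarithm [HW41] states that centered i.i.d. variables $y_t$ with finite variance $v$ satisfy
$$\limsup_{n\to\infty}\frac{(y_1+\dots+y_n)^2}{2n\ln\ln n}=v\quad\text{almost surely}.$$
Apply it to the coordinates of $H(\mu^*)^{1/2}(x_t-\mu^*)$ in an eigenbasis of their covariance. We obtain a sequence with $|\bar x_n-\mu^*|^2=O(\ln\ln n/n)$, on which
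$$R_n\ge(\lambda(\mu^*)-\varepsilon/2)\ln\ln n$$
for infinitely many $n$.

For each large such $n$, put $T=\lceil\exp((n/\ln\ln n)^{p/2})\rceil$. Lemma 3.2 continues the first $n$ examples so that
$$R_T\ge R_n+\frac{c_*}{2}\ln\frac Tn-O(1).$$
Finally, $\ln n=\frac2p\ln\ln T+o(\ln\ln\ln T)$ and $\ln\ln n=\ln\ln\ln T+O(1)$. □

Define the *price of an unknown horizon* as
$$\Pi=\inf_A\ \limsup_{T\to\infty}\frac{R_T(A)-R_T^*}{\ln\ln\ln T},$$
where $A$ ranges over the horizon-free algorithms.

**Theorem 4.3** *For every family and every $\mathcal X$ we have $\Pi\le\Lambda$. If $c$ has order $p$, then $\Pi=\lambda_*$, and the infimum is attained.*

**Proof:** Put $D_T=\frac{c_*}{2}\ln T-R_T^*$. For each integer $k\ge1$, let $T_k$ be the first $T$ with $D_T\ge k$, if there is one. Let $A_k$ play within $1$ of the minimax value for horizon $T_k$, and then continue as in (3.3). For $T\ge T_k$,
$$R_T(A_k)\le\frac{c_*}{2}\ln T-k+C.$$
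Let $A_0$ satisfy this bound with $k=0$ for all $T$.

Given $T$, the index $k=\max(0,\lfloor D_T\rfloor)$ has $R_T(A_k)\le R_T^*+C$. By Theorem 3.3, $k=O(\ln\ln T)$. Lemma 2.2 and (4.1) now give $\Pi\le\Lambda$.

Suppose that $c$ has order $p$. Lemma 4.2 and Theorem 3.3 give $\Pi\ge\lambda_*$. For the converse, apply Lemma 4.1 with $\mu_0=\mu^i$, with $\kappa=\lambda(\mu^i)+1/j$, and with the $\psi$ used for (3.5). On sequences for which $\mu^i$ is a maximizer nearest to $\bar x_T$, this algorithm has
$$R_T\le\frac{c_*}{2}\ln T-\frac{c_*}{p_i}\ln\ln T+\big(\lambda(\mu^i)+1/j+o(1)\big)\ln\ln\ln T.$$
If $p_i<p$, this is eventually below $R_T^*$. Combine the algorithms for all $i\le r$ and $j\ge1$ by Lemma 2.2. For each fixed $j$ the cost is a constant, so the combination attains $\lambda_*$. □

In one dimension, (3.9) gives $\Pi=c_*$ for every family and every interval.

In the Gaussian games of Section 3.2, $\Pi$ is the largest directional variance of a centered distribution on $\mathcal X$. This is $X^2$ if $\mathcal X$ contains two antipodal points, and $X^2/d$ for the regular simplex. In particular, the Brier game with $m$ outcomes and loss $\frac12|\mu-x|^2$ has $\Pi=1/m$, although $\Lambda=1/2$.

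## 5 Relationship to Variable Learning Rates

The algorithms of [AW99] use the update $\mu_{t+1}=\mu_t-\eta_{t+1}(\mu_t-x_t)$. One might hope to obtain the above bounds from a better sequence $\eta_t$. We rule this out for a larger class.

Call a horizon-free algorithm *averaging* if
$$\mu_t=(1-\alpha_t)b_t+\sum_{s<t}w_{ts}x_s,\qquad w_{ts}\ge0,\qquad\alpha_t=\sum_{s<t}w_{ts}\le1.$$
The weights and the points $b_t$ must not depend on the examples, and the $b_t$ must lie in a compact subset of $\mathbf M$. Every sequence of learning rates in $[0,1]$ gives such an algorithm.

**Theorem 5.1** *Every averaging algorithm $A$ has $R_T(A)\ge\frac{c_*}{2}\ln T-O(1)$ for infinitely many $T$. If $R_T(A)=O(\ln T)$, then the bound holds for all $T$.*

**Proof:** It suffices to prove the second claim. On the constant sequence $x$,
$$R_T=\sum_t\Delta_F(x,\mu_t)\ge a\sum_t(1-\alpha_t)^2|b_t-x|^2.$$
Adding this for two different points $x$ gives $\sum_{t\le T}(1-\alpha_t)^2=O(\ln T)$. Cauchy–Schwarz on dyadic blocks then shows that $\sum_t(1-\alpha_t)/t<\infty$.

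Now draw the examples i.i.d. from a distribution that attains $c_*$, with mean $\mu^*$. Then $ER_T\ge\sum_tE\Delta_F(\mu^*,\mu_t)$. Put $v_t=E(\mu_t-\mu^*)'H(\mu^*)(\mu_t-\mu^*)$. By independence,
$$v_t\ge c_*\sum_sw_{ts}^2\ge c_*\alpha_t^2/t.$$
Hoeffding's inequality gives $E|\mu_t-\mu^*|^3\le Cv_t^{3/2}$. Hence
$$E\Delta_F(\mu^*,\mu_t)\ge\max\big(av_t,\ v_t/2-Cv_t^{3/2}\big)\ge\frac{c_*\alpha_t^2}{2t}-Ct^{-3/2}.$$
For the last step, use the first entry of the maximum if $av_t\ge c_*/(2t)$, and the second otherwise. Since $\alpha_t^2\ge1-2(1-\alpha_t)$, summing over $t$ finishes the proof. □

## 6 Conclusion

We found the best relative loss bound up to $o(1)$ when the variance ratio is nondegenerate, and up to $O(1)$ when it has finite order. In both cases we also found the exact leading price of an unknown horizon. A horizon-free algorithm can save the whole $\ln\ln T$ term, but no averaging algorithm can.

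Several cases remain open. If the ratio has a kink at its peak, or infinitely many maximizers, then only the general parts of Theorems 3.3 and 4.3 apply as stated. We did not treat sets that touch the boundary of the expectation space, such as Poisson counts that include zero. Finally, our predictions are defined by the concave maximization in Lemma 2.1. We do not know whether an update in closed form attains the same bounds.
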